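# A Short Proof of the Structure Theorem for Concurrent Planning and Execution with Known Induced Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that starts acting before it has finished planning must decide both what to think about and when to move. Elboher et al. (2023) formalized this as the CoPE metareasoning problem. For its discrete-time version with known induced deadlines, known action durations, independent runtimes, and no individual action deadlines, they showed that some optimal policy is linear, contiguous, and lazy. We give a shorter, self-contained proof under the same assumptions. One application of the pigeonhole principle replaces their iterated exchange argument. The same step orders the computations by effective deadline, which previously required a reduction to another model and a theorem about that model. The underlying observation also yields a single pseudo-polynomial time algorithm for this version of CoPE, with no restriction on prefix lengths or slacks.

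## 1 Introduction

Suppose a delivery robot must bring a parcel to a loading dock before the truck leaves. It has three partial plans, one beginning on a ramp and two beginning in a lift. It can continue planning while it rides the lift, but entering the lift rules out the ramp. Waiting keeps every route available and uses up the time needed to follow any of them. The choice of what to compute and the choice of when to act thus appear to be tightly coupled.

Choices of this kind are the subject of rational metareasoning (Russell and Wefald 1991). In situated temporal planning (Cashmore et al. 2018; Shperberg et al. 2019), the clock runs during search, but the agent acts only when its plan is complete. The Concurrent Planning and Execution (CoPE) model (Elboher et al. 2023; see also Elboher, Shperberg, and Shimony 2021) lets it act earlier, and planners with this ability have since been built (Coles et al. 2024, 2025). The main theorem about CoPE concerns the case of known induced deadlines, called KID-CoPE, under the assumptions listed in Section 3. It says that some optimal policy is a fixed sequence (*linear*), serves each search process in one block (*contiguous*), and contains no real-world action that could be postponed by one step (*lazy*).

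Our main contribution is a simpler proof of this theorem. Once the real-world actions and their times are fixed, each process can use exactly an initial segment of the time slots. A two-sentence counting argument then shows that the computations may be sorted by the lengths of these segments. Sorting moves no real-world action, so we can choose the timing first and sort afterwards. The resulting optimal policy is contiguous, lazy, and ordered by effective deadline, all at once.

The sorting order is the earliest-due-date rule of Jackson (1955), and the count that justifies it is standard in scheduling. We retain from Elboher et al. (2023) the linearity argument, the formula for the success probability, the notion of an effective deadline, and the use of a lexicographic choice to obtain laziness. What we remove is their exchange argument and its iteration, their explicit formula for effective deadlines, their reduction, and the theorem that the reduction invokes.

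The initial-segment property also leads to a dynamic program that solves KID-CoPE with $n$ processes and largest deadline $D$ in $O(n^2D^3)$ arithmetic operations. To our knowledge, pseudo-polynomial algorithms were previously available only for special cases. We make no claims about uncertain induced deadlines.

## 2 Background

In the S(AE)$^2$ model of Shperberg et al. (2019), $n$ search processes share one processor, and the agent succeeds if one of them terminates before its deadline. The problem is NP-hard even when the deadlines are known. For that case, Shperberg et al. (2019) showed that it is optimal to run the processes in contiguous blocks in deadline order. Shperberg et al. (2021) derived a pseudo-polynomial dynamic program from this fact.

CoPE adds real-world, or *base-level*, actions. The following statement collects Lemma 3 and Theorems 4–6 of Elboher et al. (2023). Its terms are defined in the next two sections.

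**Theorem 1** (Elboher et al. 2023). *For every KID-CoPE instance:*

*(a) Every policy is linear, and some optimal policy is both contiguous and lazy.*

*(b) If the base-level actions and their start times are fixed, then some best linear contiguous policy serves the processes in non-decreasing order of effective deadline.*

The original proof obtains contiguity by locating the last position at which it fails, exchanging two computations, checking that both remain timely, and repeating. Laziness follows from an extremal choice among contiguous policies. Part (b) is proved separately, by reduction to the ordering theorem for S(AE)$^2$. We know of no other proof.

The associated algorithm enumerates the start times of the base-level actions. It is pseudo-polynomial when the plan prefixes have bounded length or all slacks are equal, and exponential in the prefix length in general (see also Coles et al. 2024). None of the results in this section is used in our proofs.

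## 3 Concurrent Planning and Execution

We adopt the four assumptions of Elboher et al. (2023): discrete time, known action durations, independent random variables, and no deadlines on individual actions.

**Definition 1.** A *KID-CoPE instance* has a finite set $B$ of base-level actions with positive integer durations $dur(b)$, and $n$ processes. Process $j$ has:

- a plan prefix $H_j$, which is a finite, possibly empty sequence over $B$;
- a random positive integer runtime $\tau_j$ with CDF $M_j$, independent of the other runtimes;
- a known integer induced deadline $d_j$, the last time by which its computation and the execution of $H_j$ may be completed.

The goal is to maximize the probability of success in the MDP below.

The duration of a sequence is the sum of the durations of its actions. The *slack* of process $j$ is $sl_j=d_j-dur(H_j)$.

> **Example 1:** The robot has $H_1=[\text{ramp}]$, $H_2=[\text{lift}]$, and $H_3=[\text{lift},\text{door}]$. The ramp and the lift take three time units each, and the door takes one. The deadlines are $7,6,8$, so the slacks are $4,3,4$. Process $j$ needs either $j$ or $10$ units of computation, with equal probability. Ten units are never available, so no policy succeeds with probability above $7/8$.

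### 3.1 The MDP for Known Induced Deadlines

A state records the computation time given to each process and an *execution state* $q=(T,W,h)$. Here $T$ is the wall-clock time, $W$ is the remaining duration of the current base-level action, and $h$ is the sequence of base-level actions started so far. The initial execution state is $q_0=(0,0,[\,])$.

Process $j$ is *valid* if $h$ is a prefix of $H_j$. A valid process is *tardy* if
$$T+W+dur(H_j)-dur(h)+1>d_j.$$
We call a process *live* if it is valid and not tardy. There are two kinds of action.

- A base-level action $b$ is legal if $W=0$ and $hb$ is a prefix of some $H_i$. It leads to $(T,dur(b),hb)$.
- A computation $c_j$ is allowed if $j$ is live. It gives one time unit to process $j$ and leads to $(T+1,\max\{0,W-1\},h)$. If this is the $\tau_j$-th such unit, the process terminates and the outcome is SUCCESS.

If no process is live and none has terminated, the outcome is FAIL.

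The quantity $idle(q)=T+W-dur(h)$ is the time so far during which no base-level action was running. In these terms,
$$j\text{ is live at }q\quad\Longleftrightarrow\quad h\text{ is a prefix of }H_j\ \text{ and }\ idle(q)<sl_j.\tag{1}$$

## 4 Known Induced Deadline CoPE

A policy is *linear* if each of its actions has at most one non-terminal outcome. We identify such a policy with the sequence $\sigma$ of actions it takes when no process terminates. Let $a_j$ be the number of occurrences of $c_j$ in $\sigma$.

**Lemma 2.** *Every KID-CoPE policy is linear, and its success probability is*
$$P(\sigma)=1-\prod_j\bigl(1-M_j(a_j)\bigr).\tag{2}$$

All proofs are given in Appendix A.

Call a finite sequence of actions *feasible* if, starting from $q_0$, all its base-level actions are legal and all its computations go to live processes. An infeasible sequence is what Elboher et al. call tardy or illegal. The policies are the feasible sequences that stop at the first state with no live process. Equation 2 defines $P$ for every sequence.

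**Definition 2.** A sequence is *contiguous* if, after its base-level actions are deleted, the occurrences of each $c_j$ are consecutive. A policy $\sigma$ is *lazy* if, whenever $\sigma[i]\in B$, exchanging $\sigma[i]$ and $\sigma[i+1]$ makes it infeasible.

All computations have the same effect on the execution state. We can therefore describe the timing of the base-level actions without saying which processes are run.

**Definition 3.** A *pattern* is an infinite sequence of legal base-level actions and anonymous computations $c$. Its $t$-th $c$ is *slot* $t$. A sequence *follows* a pattern if erasing the subscripts of its computations gives a prefix of that pattern. For feasible $\sigma$, the pattern $\pi(\sigma)$ is obtained by erasing these subscripts and appending $ccc\cdots$.

**Lemma 3.** *In KID-CoPE, a process that is not live never becomes live later. For every pattern $\pi$ and process $j$, there is an integer $e_j(\pi)\ge0$ such that $j$ is live at the start of slot $t$ exactly when $t\le e_j(\pi)$.*

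Thus $e_j(\pi)$ is the *effective deadline* of process $j$, the time after which running it is of no use. We never need its value. (Appendix B gives a formula, which corrects an index range in the published one.)

**Theorem 4.** *In KID-CoPE, let $\sigma$ be a feasible sequence that follows $\pi$. Keep its base-level actions in place and sort its computations $c_j$ by $e_j(\pi)$, breaking ties by $j$. The result is feasible and contiguous, follows $\pi$, and has the same value of $P$. It is a policy if $\sigma$ is.*

Applying Theorem 4 to a best policy that follows a given pattern proves Theorem 1(b). Applying it to an optimal policy gives an optimal contiguous policy. For laziness, we apply it to an optimal sequence whose base-level actions come as late as possible in the lexicographic sense.

**Theorem 5.** *Every KID-CoPE instance has an optimal policy $\sigma$ that is linear, contiguous, and lazy, and that serves the processes in non-decreasing order of $e_j(\pi(\sigma))$.*

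Together with Lemma 2, this proves Theorem 1(a).

> **Example 2:** In Example 1, the policy
> $$c_1,\ \text{lift},\ c_3,c_2,c_3,c_2,c_3,c_3$$
> succeeds with probability $7/8$ and is therefore optimal. Its effective deadlines are $1,6,7$, so sorting gives
> $$c_1,\ \text{lift},\ c_2,c_2,c_3,c_3,c_3,c_3.$$
> This policy is contiguous but not lazy. The proof of Theorem 5 selects the pattern that enters the lift after three slots. The effective deadlines are then $3,3,7$, and a sorted optimal policy is
> $$c_1,c_2,c_2,\ \text{lift},\ c_3,c_3,c_3,c_3.$$

The proofs of Theorems 4 and 5 use only that $P$ is a non-decreasing function of $(a_1,\dots,a_n)$. They therefore also cover dependent runtimes, where $P(\sigma)=\Pr(\tau_j\le a_j\text{ for some }j)$, provided that the agent observes only terminations.

## 5 A Pseudo-Polynomial Time Algorithm

By Lemma 3, a process may use any slot up to the moment it ceases to be live. An offline algorithm can therefore wait until that moment to choose its allocation. Besides the execution state, the algorithm needs to remember only how many elapsed slots are still unassigned. This lets a deadline-ordered dynamic program, of the kind used by Lawler and Moore (1969) and Shperberg et al. (2021), choose the pattern as it goes.

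Let $A(q)$ be the set of processes that are live at $q$, and let $T(q)$ be the wall-clock time. We build a graph of execution states starting from $q_0$. A state with $A(q)=\emptyset$ is a sink. Every other state has one edge for $c$ and one for each legal base-level action. The graph is acyclic because $T+|h|$ increases along every edge. Process $j$ *expires* on the edge $q\to q'$ if $j\in A(q)\setminus A(q')$.

For a number $r\in\{0,\dots,T(q)\}$ of unassigned slots, set $F(q,r)=1$ at sinks. Elsewhere, set
$$F(q,r)=\min\ F(q',r')\prod_{j\in A(q)\setminus A(q')}\bigl(1-M_j(a_j)\bigr).\tag{3}$$
The minimum is over the edges $q\to q'$ and the integers $a_j\ge0$ for which
$$r'=r+T(q')-T(q)-\sum_{j\in A(q)\setminus A(q')}a_j\ \ge\ 0.$$

**Theorem 6.** *For every KID-CoPE instance with $D=\max_j d_j\ge1$, the optimal success probability is $1-F(q_0,0)$. Given the values $M_j(0),\dots,M_j(D)$, this probability and an optimal policy can be computed in $O(n^2D^3)$ arithmetic operations after reading the input.*

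Theorem 6 covers both bounded-length prefixes and equal slacks, and its proof uses only Lemmas 2 and 3. For equal slacks, the specialized algorithm of Elboher et al. solves just $n$ instances of S(AE)$^2$ and retains the better time bound.

## 6 Conclusion

In KID-CoPE, the timing of the base-level actions leaves each process an initial segment of the time slots. Given this fact, contiguity and the ordering by effective deadline follow from one count, and a lexicographic choice of the timing adds laziness. The same fact gives a pseudo-polynomial algorithm for arbitrary prefixes and slacks. With uncertain induced deadlines, a process can terminate without success and policies can branch, so that case needs a different argument.

# APPENDIX

## A Proofs

**Proof of Lemma 2.** Base-level actions are deterministic, and a computation that terminates its process leads to SUCCESS. Hence every action has at most one non-terminal outcome. The policy fails exactly when $\tau_j>a_j$ for all $j$, and independence gives Equation 2. ∎

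**Proof of Lemma 3.** The sequence $h$ only grows. The quantity $idle$ increases by one at a computation with $W=0$ and is unchanged by every other action. So neither condition in Equation 1 can be restored once it fails. A pattern has finitely many base-level actions, so $idle$ eventually reaches $sl_j$. ∎

**Proof of Theorem 4.** Suppose that sorting puts $c_j$ in slot $t$. The first $t$ sorted computations have effective deadlines at most $e_j(\pi)$, so in the feasible sequence $\sigma$ they occupied $t$ distinct slots among $1,\dots,e_j(\pi)$. Hence $t\le e_j(\pi)$, which proves feasibility.

Sorting groups equal computations together. It changes neither the counts $a_j$ nor the execution states visited, which gives the other claims. ∎

**Proof of Theorem 5.** There are finitely many feasible sequences, since computations must end by time $\max_j d_j$ and the base-level actions form a prefix of some $H_i$. Order patterns lexicographically, with $c$ before every base-level action. Among the feasible sequences that maximize $P$, choose $\sigma$ with the least pattern. Append computations for as long as some process is live, and then sort by Theorem 4. Neither step changes $\pi(\sigma)$ or lowers $P$, so we may take $\sigma$ to be the result. It is contiguous and has the stated order.

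Deleting a final base-level action would preserve $P$ and give a smaller pattern. So $\sigma$ is empty or ends in a computation, whose process is live in all earlier states by Lemma 3. No process is live at the end, so $\sigma$ is a policy. It is linear and optimal by Lemma 2.

If $\sigma[i]\in B$, then $\sigma[i+1]$ is a computation, because durations are positive. Exchanging the two preserves $P$ and, if feasible, would give a smaller pattern. The exchange is therefore infeasible, and $\sigma$ is lazy. ∎

This completes the proof of Theorem 1. The remaining proof concerns only the algorithm.

**Proof of Theorem 6.** *Correctness.* On a path from $q_0$ to a sink, each initially live process expires exactly once, by Lemma 3. Unrolling Equation 3 shows that $F(q_0,0)$ is the minimum of $\prod_j(1-M_j(a_j))$ over all such paths and all integers $a_j\ge0$ satisfying
$$\sum_{j\notin A(q)}a_j\le T(q)\qquad\text{at every state }q\text{ on the path.}\tag{4}$$
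Processes outside $A(q_0)$ have $a_j=0$ and contribute a factor of 1.

Every policy satisfies Equation 4, because a process that is not live at $q$ received all its computation before $q$.

Conversely, take a path and integers satisfying Equation 4, and traverse the path in order. When $j$ expires on $q\to q'$, give it the $a_j$ earliest unassigned slots. By Equation 4 these are among the first $T(q')$ slots. They thus start at or before $q$, where $j$ is live. Give any slots left at the end to a process that expires on the last edge, since that process is live at the start of every slot. The result is a policy whose failure probability is at most $\prod_j(1-M_j(a_j))$.

*Size of the graph.* If $j$ is live at $(T,W,h)$, then $dur(h)\le T+W<D$. For each $j$ there are at most $2D$ such pairs $(h,W)$: one for empty $h$, and at most $dur(b)+1\le2\,dur(b)$ for each successive action $b$ of $H_j$. Hence there are at most $2nD^2$ non-sinks, each with one computation edge. A base-level edge is determined by $T$ and by $hb$, which is a prefix of some $H_i$ of length at most $D$. There are at most $nD^2$ of these edges. Storing the prefixes in a trie, we can build the graph and all sets $A(q)$ in $O(n^2D^2)$ operations.

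*Evaluation.* Process the edges in reverse topological order. For $q\to q'$, start with the table $G(r)=F(q',r)$. For each expiring process $j$ in turn, replace $G$ by the table
$$r\ \mapsto\ \min_{0\le a\le r}\bigl(1-M_j(a)\bigr)\,G(r-a).$$
The edge then contributes $G(r+T(q')-T(q))$ to the minimum defining $F(q,r)$. This costs $O(D)$ per edge, plus $O(D^2)$ for each process expiring on it.

It remains to count expirations. If $j$ expires on a computation edge, then $W=0$ and $idle=sl_j-1$ at its tail, so $h$ determines the edge. There are at most $D$ such edges. If $j$ expires on a base-level edge, then its action is the first at which some $H_i$ departs from $H_j$, so $i$ and $T$ determine the edge. There are at most $nD$ such edges. In all there are $O(n^2D)$ expirations, and the total cost is $O(n^2D^3)$. Recording the minimizers gives a path and an allocation, from which the construction above produces an optimal policy. ∎

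## B Conventions

This appendix relates our statements to two details of the original presentation. The proofs above do not depend on it.

**A formula for the effective deadline:** Suppose that $\pi$ starts $H_i[m]$ at time $I(m)$, and put $I(|H_i|+1)=\infty$. Let $k$ be the first index for which $H_i[1..k]$ is not a prefix of $H_j$, or $|H_i|+1$ if there is none. For $m\le k$, put $t_m=d_j-dur(H_j[m..|H_j|])$.

Process $j$ becomes invalid at time $I(k)$. At a time $T<I(k)$, the idle time is
$$\max_{m\le k}\bigl(\min\{T,I(m)\}-dur(H_i[1..m-1])\bigr).$$
Thus $j$ is tardy exactly when $t_m\le\min\{T,I(m)\}$ for some $m\le k$, and
$$e_j(\pi)=\max\Bigl\{0,\ \min\bigl(\{I(k)\}\cup\{t_m: m\le k,\ t_m\le I(m)\}\bigr)\Bigr\}.$$

Equation 7 of Elboher et al. (2023) has $t_m<I(m)$ and $m<k$. The first difference is a boundary convention. It allows a valid process to use a slot when the idle time at the end of that slot is at most $sl_j$. The usable slots still form an initial segment, so the sorting argument applies unchanged.

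The term $m=k$, however, is needed for the formula to have the meaning that those authors give it in their text and use in their proof. For example, take unit durations, prefixes $[b]$, $[b']$, $[b,b]$, and deadlines $3,2,6$. Execute $H_3$ at times 3 and 4. Let processes 1 and 2 each need 1 or 10 units with equal probability, and let process 3 need 10. Then $e_2=1$ and $e_1=2$, and beginning with $c_2,c_1$ succeeds with probability $3/4$. Without the term $m=k$, process 2 is assigned deadline 3 and is ordered after process 1, which limits the probability to $1/2$. Theorem 1(b) must therefore be read with the effective deadlines of Lemma 3.

**Certain success:** Our sequences list the actions taken when no process terminates, even after that branch has reached probability zero. Theorem 5 also holds if a sequence is required to stop as soon as success is certain.

The distinction matters only when the optimal probability is 1. In that case, cut an optimal policy at the first moment of certain success. Its last action is the $a$-th occurrence of some $c_j$, where $a$ is least with $M_j(a)=1$. Process $j$ is live in all earlier states, so we may rename every computation $c_j$ and stop after $a$ of them. Among the feasible sequences with exactly these computations, choose one with the least pattern. As in the proof of Theorem 5, it ends in a computation and is lazy. It succeeds with probability 1, and it is contiguous and ordered because it serves only one process.
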